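# The equivalence between correctability of deletions and duplications by optimal cloning in quantum codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a quantum code of length $N>t$ corrects $t$ successive duplications if and only if it corrects $t$ deletions. Here a duplication applies the optimal universal cloner to a qudit at an unknown position, and correction is exact. The corresponding statement for classical codes is false. We then determine which cloners give this equivalence, among all one-to-two channels that copy better than the trivial strategy. Finally, we consider a single round of cloning that produces $t$ extra copies in total. For $t\ge2$, the equivalence with $t$ deletions holds for qubits, and fails for sufficiently long codes in every higher local dimension.

## 1 Introduction

A sequence can become longer in two ways. An insertion adds a symbol that is unrelated to the message, whereas a duplication repeats a symbol that is already there. An unknown qudit cannot be repeated perfectly. Its best basis-independent duplication is given by the optimal universal cloner [1, 2], which is realized by stimulated emission [3]. We ask which quantum codes can undo this operation when its position is unknown.

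Shibayama and Ouyang [4] derived commutation rules for the Kraus operators of insertions and deletions. They deduced that deletions and insertions of separable states are corrected by the same codes. Bulled and Ouyang [5] treated entangled inserted states for permutation-invariant codes. Nakamura, Sato and Nozaki [6] obtained the equivalence for all codes and all channels that insert qudits without disturbing the original ones. They set aside errors that split one qudit into two, observing that such an error can be represented by one deletion and two insertions [6, Remark 1]. This shows that correcting $3t$ deletions suffices for correcting $t$ duplications. We know of no earlier result in the opposite direction.

In the classical setting, insertions and deletions are equivalent by Levenshtein's theorem [7], but duplications are much easier. The $q(q-1)^{N-1}$ words without equal neighbors correct any number of single-symbol duplications (see [8]). The known classical equivalence [9] relates duplications only to deletions that remove an existing repetition.

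We prove that this gap disappears for quantum codes. The Kraus operators of duplications span a proper subspace of the span of the insertion operators, yet they impose exactly the same Knill-Laflamme (KL) conditions. The reason is that a code which undoes cloning must hide all logical information from each single qudit. The commutation rules of [4] then propagate this local condition to the long-range conditions for deletions.

The paper is arranged as follows. Section 2 defines the errors and states Theorems 2.5, 2.6 and 2.7. Section 3 proves lemmas on products of insertion and deletion operators. Section 4 studies the Kraus operators of cloners. Section 5 proves the theorems, and Section 6 gives some consequences.

## 2 Preliminaries

Fix $q\ge2$. Let $H=\mathbb C^q$ with basis $|0\rangle,\dots,|q-1\rangle$, let $\mathbb I$ be the identity on $H$, and let $[n]=\{1,\dots,n\}$. A code of length $N$ is a subspace of $H^{\otimes N}$. For spaces of operators $\mathcal X$ and $\mathcal Y$, we write $\mathcal X\mathcal Y$ for the span of all products and $\mathcal X^\dagger$ for the space of adjoints. Powers $\mathcal X^j$ refer to this product, and $\mathcal X^0$ consists of the scalars. Orthogonality of operators refers to the inner product $\operatorname{Tr}(X^\dagger Y)$.

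### 2.1 Error spaces and Knill-Laflamme conditions

The *error space* of a channel is the span of its Kraus operators.

**Fact 2.1 (Knill-Laflamme [10]).** A code with projector $\Pi$ corrects a channel with error space $\mathcal E$ if and only if $\Pi Z\Pi\in\mathbb C\Pi$ for every $Z\in\mathcal E^\dagger\mathcal E$.

We call these the KL conditions for $\mathcal E^\dagger\mathcal E$. This space is the noncommutative graph of [11].

In each model below, the positions are drawn from an arbitrary distribution. The error space of the model is the span over all choices. It is attained by a single channel, in which every choice of positions has positive probability and inserted states are maximally mixed. The error space of a sequence of errors is the product of their error spaces.

### 2.2 Insertion, deletion and duplication errors

Following [4], for $u\in H$ and $p\in[n+1]$ put
$$I^n_{p,u}=\mathbb I^{\otimes(p-1)}\otimes|u\rangle\otimes\mathbb I^{\otimes(n-p+1)},\qquad D^n_{p,u}=(I^n_{p,u})^\dagger .$$
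On $n$ qudits, one insertion has error space $\mathcal I_n=\operatorname{span}\{I^n_{p,u}\}$, and one deletion has error space $\mathcal D_n=\mathcal I_{n-1}^\dagger$. In particular,
$$\mathcal I_1=\{\,|u\rangle\otimes\mathbb I+\mathbb I\otimes|v\rangle : u,v\in H\,\}.$$

**Definition 2.2 (splitting error).** A *splitting channel* $\Lambda$ is a channel from one qudit to two. Let $\mathcal K$ be its error space. A *$\Lambda$-error* applies $\Lambda$ at an unknown position. On $n$ qudits its error space is
$$\mathcal K_n=\sum_{p=1}^n\mathbb I^{\otimes(p-1)}\otimes\mathcal K\otimes\mathbb I^{\otimes(n-p)}.$$

The entanglement fidelity of a one-qudit channel with Kraus operators $A_i$ is $q^{-2}\sum_i|\operatorname{Tr}A_i|^2$. Let $F(\Lambda)$ be the sum of the entanglement fidelities of the two marginals of $\Lambda$. The trivial strategy, which sends the input to one output and a fixed state to the other, has $F=1+q^{-2}$. We call $\Lambda$ a *nontrivial cloner* if $F(\Lambda)>1+q^{-2}$. We call it *covariant* if $\Lambda(W\rho W^\dagger)=W^{\otimes2}\Lambda(\rho)(W^\dagger)^{\otimes2}$ for every unitary $W$.

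Let $\Sigma_m$ project onto the symmetric subspace of $H^{\otimes m}$. The optimal universal cloner with $m$ outputs [2] is
$$\mathrm{Cl}_m(\rho)=q\binom{q+m-1}{m}^{-1}\Sigma_m\,(\rho\otimes\mathbb I^{\otimes(m-1)})\,\Sigma_m .$$
Tensor powers span the symmetric subspace. Hence the error space $\mathcal R_m$ of $\mathrm{Cl}_m$ is spanned by the operators
$$R_m(\psi)=\sum_{k=1}^{m}|\psi\rangle^{\otimes(k-1)}\otimes\mathbb I\otimes|\psi\rangle^{\otimes(m-k)},\qquad \|\psi\|=1. \tag{1}$$

**Definition 2.3 (duplication).** A *duplication* is a $\mathrm{Cl}_2$-error. In a sequence of duplications, as in the classical model, a copy may be copied again.

**Definition 2.4 ($t$-amplification).** A *$t$-amplification* applies $\mathrm{Cl}_{m_1}\otimes\dots\otimes\mathrm{Cl}_{m_N}$ with unknown integers $m_i\ge1$ whose sum is $N+t$. Its error space is
$$\mathcal A_{N,t}=\sum_{m_1+\dots+m_N=N+t}\mathcal R_{m_1}\otimes\dots\otimes\mathcal R_{m_N}.$$

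### 2.3 Main theorems

**Theorem 2.5.** *Let $1\le t<N$. Fix any sequence of $t$ errors, each of which is a deletion, an insertion or a duplication. A code of length $N$ corrects this sequence if and only if it corrects $t$ deletions. In particular, it corrects $t$ duplications if and only if it corrects $t$ deletions.*

The next theorem describes how this depends on the choice of cloner.

**Theorem 2.6.** *Let $\Lambda$ be a splitting channel with error space $\mathcal K$.*

1. *If $\Lambda$ is a nontrivial cloner and $\mathcal K\subset\mathcal I_1$, then Theorem 2.5 holds with $\Lambda$-errors in place of duplications.*
2. *If $\mathcal K\not\subset\mathcal I_1$, then for all sufficiently large $N$ some two-dimensional code of length $N$ corrects two deletions but does not correct one $\Lambda$-error.*
3. *If $\Lambda$ is a covariant nontrivial cloner and $1\le t<N$, then every code of length $N$ that corrects $t$ $\Lambda$-errors corrects $t$ deletions.*

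Thus a nontrivial cloner is equivalent to a deletion at all lengths exactly when $\mathcal K\subset\mathcal I_1$. When this inclusion fails, the count of three errors in [6, Remark 1] cannot be improved.

A $1$-amplification is a duplication. For larger $t$, the answer depends on $q$.

**Theorem 2.7.**

1. *Let $q=2$ and $1\le t<N$. A code of length $N$ corrects a $t$-amplification if and only if it corrects $t$ deletions.*
2. *Fix $q\ge3$ and $t\ge2$. For all sufficiently large $N$, some two-dimensional code of length $N$ corrects a $t$-amplification but does not correct $t$ deletions.*

## 3 Lemmas on products of insertions and deletions

We use the commutation rule of [4, Lemma 3.3]. For $n\ge1$ and $p,r\in[n+1]$,
$$D^n_{p,u}I^n_{r,v}=\begin{cases}I^{n-1}_{r,v}D^{n-1}_{p-1,u}&r<p,\\ \langle u|v\rangle\,\mathbb I^{\otimes n}&r=p,\\ I^{n-1}_{r-1,v}D^{n-1}_{p,u}&r>p.\end{cases}\tag{2}$$
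Every product $I^{n-1}_{i,v}D^{n-1}_{j,u}$ occurs on the right, and $\mathbb I^{\otimes n}=\sum_{a=0}^{q-1}I^{n-1}_{1,a}D^{n-1}_{1,a}$. Therefore
$$\mathcal S_n:=\mathcal I_n^\dagger\mathcal I_n=\mathcal I_{n-1}\mathcal I_{n-1}^\dagger=\mathcal D_n^\dagger\mathcal D_n. \tag{3}$$
The space $\mathcal S_n$ contains the identity, so its powers increase.

Call an error space $\mathcal E$ on $n$ qudits a *unit error* if it is contained in $\mathcal I_n$ or in $\mathcal D_n$ and satisfies $\mathcal E^\dagger\mathcal E=\mathcal S_n$. By (3), one insertion and one deletion are unit errors.

**Lemma 3.1.** *If $\mathcal E=\mathcal E_t\cdots\mathcal E_1$ is a product of $t$ unit errors with input length $N$, and all lengths involved are positive, then $\mathcal E^\dagger\mathcal E=\mathcal S_N^t$.*

*Proof.* Let $\mathcal U$ be a unit error from $n$ to $n'$ qudits, and let $\mathcal F\in\{\mathcal I_n,\mathcal D_n\}$ contain it. By (3), $\mathcal F^\dagger\mathcal F=\mathcal S_n$ and $\mathcal F\mathcal F^\dagger=\mathcal S_{n'}$. For $j\ge0$ we obtain
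$$\mathcal S_n^{j+1}=\mathcal U^\dagger(\mathcal U\mathcal U^\dagger)^j\,\mathcal U\subset\mathcal U^\dagger\mathcal S_{n'}^j\,\mathcal U\subset\mathcal F^\dagger(\mathcal F\mathcal F^\dagger)^j\mathcal F=\mathcal S_n^{j+1}.$$
Hence $\mathcal U^\dagger\mathcal S_{n'}^j\,\mathcal U=\mathcal S_n^{j+1}$. Apply this to $\mathcal E_t,\dots,\mathcal E_1$ in turn. ∎

We next give a spanning set for $\mathcal S_N^t$. Call the elements of $[N+t]$ *cells*. For a strictly increasing map $\alpha:[N]\to[N+t]$, let $\mathcal W_\alpha$ be the space of operators that place the $i$th qudit in cell $\alpha_i$ and insert an arbitrary vector in the remaining cells. Lemma 3.1, applied to $t$ insertions, gives
$$\mathcal S_N^t=\sum_{\alpha,\beta}\mathcal W_\beta^\dagger\mathcal W_\alpha\qquad(N\ge1,\ t\ge0). \tag{4}$$
We say that input $i$ is *wired* to output $j$ if $\alpha_i=\beta_j$.

**Lemma 3.2.** *Up to the order of tensor factors, each $Z\in\mathcal W_\beta^\dagger\mathcal W_\alpha$ is the tensor product of identity maps along the wires with an operator from the unwired inputs to the unwired outputs. At most $t$ inputs are unwired. The offsets $\alpha_i-i$ and $\beta_j-j$ are nondecreasing and lie in $[0,t]$, and each wire satisfies*
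$$j-i=(\alpha_i-i)-(\beta_j-j). \tag{5}$$

*Proof.* The first assertion follows by multiplying cell by cell. The second holds because only $t$ cells lie outside the image of $\beta$. The others follow directly from the definitions. ∎

The next two lemmas turn a difference between spaces of KL conditions into an actual code.

**Lemma 3.3.** *Let $s\le N$ and $d=\binom{N+s}{s}^2q^{2s}$. Then $\dim\mathcal S_N^s\le d$, and every nonzero $Z\in\mathcal S_N^s$ has rank at least $2^{N-s}/d^2$.*

*Proof.* Inserting standard basis vectors in (4) gives $d$ spanning matrices. Each has at most one nonzero entry in every row and column. So $Z$ has at most $d$ nonzero entries in every row and column. If $Z$ has rank $r$, then $r$ of its columns span its range. It therefore has at most $rd$ nonzero rows and at most $rd^2$ nonzero entries. It remains to find $2^{N-s}$ nonzero entries.

Consider the polynomial
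$$f_Z=\sum_{\mathbf x,\mathbf y}\langle\mathbf y|Z|\mathbf x\rangle\prod_{i=1}^N\xi_{i,x_i}\prod_{j=1}^N\eta_{j,y_j},$$
which has degree at most one in each variable. For a spanning matrix, each of its at least $N-s$ wires contributes a factor $\sum_a\xi_{i,a}\eta_{j,a}$. All these factors vanish at the point $\xi_{i,a}=1$, $\eta_{j,a}=\zeta^a$, where $\zeta$ is a primitive $q$th root of unity. Hence $f_Z$ vanishes there to order at least $N-s$.

We use the following standard bound. If a nonzero polynomial $f$ has degree at most one in each variable and vanishes to order at least $k$ at a point with nonzero coordinates, then it has at least $2^k$ monomials. To prove it, induct on the number of variables, the case of a constant being clear. Write $f=g+zh$, where $g$ and $h$ do not involve the variable $z$. Both $h=\partial f/\partial z$ and $g=f-zh$ vanish to order at least $k-1$, which settles the case in which both are nonzero. If one is zero, the other vanishes to order at least $k$, because $z\ne0$ at the point. This proves the bound and the lemma. ∎

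**Lemma 3.4.** *Fix $q$ and $s$, and let $N$ be sufficiently large. Let $\mathcal T,\mathcal T'\subset\mathcal S_N^s$ be subspaces that contain the identity and are closed under adjoints. If $\mathcal T'\not\subset\mathcal T$, then some two-dimensional code satisfies the KL conditions for $\mathcal T$ but not those for $\mathcal T'$.*

The last step of the proof uses the convex partition idea of Knill, Laflamme and Viola [12].

*Proof.* The number $d$ in Lemma 3.3 is polynomial in $N$, so we may assume $2^{N-s}>2d^4$. Let $\mathcal H$ be the real space of Hermitian elements of $\mathcal S_N^s$, and let $e\le d$ be its dimension. We construct unit vectors $w_1,\dots,w_e$ with two properties:

- $\langle w_i|Z|w_j\rangle=0$ for all $i\ne j$ and $Z\in\mathcal S_N^s$;
- the functionals $\omega_i(Z)=\langle w_i|Z|w_i\rangle$ on $\mathcal H$ are linearly independent.

Suppose that $k<e$ vectors have been chosen. Take a nonzero $Z\in\mathcal H$ on which $\omega_1,\dots,\omega_k$ vanish. The orthogonal complement $M$ of $\sum_{i\le k}\mathcal S_N^sw_i$ has codimension at most $d^2$. If the compression of $Z$ to $M$ were zero, then $Z$ would have rank at most $2d^2$, contrary to Lemma 3.3. So we can choose a unit vector $w_{k+1}\in M$ with $\omega_{k+1}(Z)\ne0$.

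Now take a real functional $\varphi$ on $\mathcal H$ that vanishes on $\mathcal T\cap\mathcal H$ but not on $\mathcal T'\cap\mathcal H$. Write $\varphi=\sum_ic_i\omega_i$. Evaluation at the identity gives $\sum_ic_i=0$, and we rescale so that the positive $c_i$ sum to one. The vectors
$$|0_L\rangle=\sum_{c_i>0}\sqrt{c_i}\,|w_i\rangle,\qquad|1_L\rangle=\sum_{c_i<0}\sqrt{-c_i}\,|w_i\rangle$$
are orthonormal. For every $Z\in\mathcal H$ they satisfy
$$\langle0_L|Z|1_L\rangle=0,\qquad \langle0_L|Z|0_L\rangle-\langle1_L|Z|1_L\rangle=\varphi(Z).$$
Their span is the required code. ∎

## 4 Kraus operators for duplication errors

Let $\Lambda$ be a splitting channel with $\mathcal K\subset\mathcal I_1$, and write its Kraus operators as
$$K_k=|u_k\rangle\otimes\mathbb I+\mathbb I\otimes|v_k\rangle .$$
Direct multiplication gives
$$K_j^\dagger K_k=\big(\langle u_j|u_k\rangle+\langle v_j|v_k\rangle\big)\mathbb I+|v_k\rangle\langle u_j|+|u_k\rangle\langle v_j|. \tag{6}$$
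Let $U$ and $V$ be the matrices with columns $u_k$ and $v_k$. Trace preservation becomes
$$VU^\dagger+UV^\dagger=c\,\mathbb I,\qquad c=1-\sum_k\big(\|u_k\|^2+\|v_k\|^2\big). \tag{7}$$
The two marginals have Kraus operators $(\langle a|\otimes\mathbb I)K_k$ and $(\mathbb I\otimes\langle a|)K_k$. Their traces are the coordinates of $qu_k+v_k$ and $u_k+qv_k$, respectively. Taking the trace in (7) gives $2\operatorname{Re}\sum_k\langle u_k|v_k\rangle=cq$, and hence
$$F(\Lambda)=\sum_k\big(\|u_k+v_k/q\|^2+\|v_k+u_k/q\|^2\big)=1+q^{-2}+c\,(1-q^{-2}). \tag{8}$$

So $\Lambda$ is a nontrivial cloner exactly when $c>0$. For $\mathrm{Cl}_2$ we have $u_k=v_k=|k\rangle/\sqrt{2(q+1)}$ and $c=1/(q+1)$. The asymmetric cloners of [13] have $u_k=a|k\rangle$ and $v_k=b|k\rangle$ with $a,b>0$, so that $c=2ab>0$.

**Lemma 4.1.** *If $c\ne0$, then $U$ and $V$ have rank $q$, and $\mathcal K^\dagger\mathcal K$ contains every operator on $H$.*

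*Proof.* If $w^\dagger U=0$ or $w^\dagger V=0$, then (7) gives $c\|w\|^2=0$. This proves the first assertion.

The space $\mathcal K^\dagger\mathcal K$ is closed under adjoints, so it suffices to show that a Hermitian matrix $Y$ orthogonal to it is zero. The space contains $\mathbb I$, so $\operatorname{Tr}Y=0$. By (6), the matrix $G=U^\dagger YV$ then satisfies $G+G^\dagger=0$. With $M=U^\dagger YU$, Equation (7) gives
$$c\,U^\dagger Y^2U=U^\dagger Y(VU^\dagger+UV^\dagger)YU=GM+MG^\dagger .$$
The right side has trace $\operatorname{Tr}((G+G^\dagger)M)=0$. Hence $YU=0$, and so $Y=0$. ∎

**Lemma 4.2.** *If $\Lambda$ is a nontrivial cloner with $\mathcal K\subset\mathcal I_1$, then $\mathcal K_n$ is a unit error for every $n\ge1$.*

*Proof.* We omit the superscript $n$. At position $p$, the operator $K_k$ acts as $I_{p,u_k}+I_{p+1,v_k}$. Thus $\mathcal K_n\subset\mathcal I_n$. Put $\mathcal T=\mathcal K_n^\dagger\mathcal K_n$. We show by induction on $|p-r|$ that $D_{p,u}I_{r,v}\in\mathcal T$ for all $u,v$.

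If $|p-r|\le1$, then by (2) this operator acts on at most one qudit. It lies in $\mathcal T$ by Lemma 4.1.

If $r\ge p+2$, then errors at positions $p$ and $r-1$ give
$$(D_{p,u_j}+D_{p+1,v_j})(I_{r-1,u_k}+I_{r,v_k})\in\mathcal T .$$
Three of the four terms have index difference $r-p-1$ or $r-p-2$, so they lie in $\mathcal T$ by induction. Therefore $D_{p,u_j}I_{r,v_k}\in\mathcal T$. By Lemma 4.1, the $u_j$ span $H$ and so do the $v_k$, which gives the claim for all $u,v$. The case $p\ge r+2$ follows by taking adjoints. ∎

**Example 4.3.** For $n=2$, duplications of the first and second qudits give
$$(D_{1,u}+D_{2,u})(I_{2,v}+I_{3,v})=\langle u|\otimes\mathbb I\otimes|v\rangle+|v\rangle\langle u|\otimes\mathbb I+\mathbb I\otimes|v\rangle\langle u|+\langle u|v\rangle\,\mathbb I^{\otimes2}.$$
Lemma 4.1 supplies the last three terms. The first term is the KL operator that compares deletion of the first qudit with deletion of the second.

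For amplifications we need a relation that is special to qubits. For $k\in[m]$, let $\mathcal V_{m,k}$ be the space of operators $H\to H^{\otimes m}$ that place the input in cell $k$ and insert an arbitrary vector in the other cells.

**Lemma 4.4.** *If $q=2$, then*
$$\mathcal V_{m,m}\subset\operatorname{span}_\psi\{|\psi\rangle^{\otimes(m-1)}\otimes\mathbb I\}+\sum_{k<m}\mathcal V_{m,k},$$
$$\mathcal V_{m,1}\subset\operatorname{span}_\psi\{\mathbb I\otimes|\psi\rangle^{\otimes(m-1)}\}+\sum_{k>1}\mathcal V_{m,k}.$$

*Proof.* The symmetric subspace of $H^{\otimes(m-1)}$ is spanned by tensor powers. Its orthogonal complement is spanned by vectors $\Psi$ that change sign under some transposition $\tau_{ij}$. For such a vector put $X=|\Psi\rangle\otimes\mathbb I$. The antisymmetrizer on three qubits is zero, so
$$0=(1-\tau_{im}-\tau_{jm})(1-\tau_{ij})X=2\,(X-\tau_{im}X-\tau_{jm}X).$$
Hence $X\in\mathcal V_{m,i}+\mathcal V_{m,j}$. This proves the first inclusion, and reversing the cells proves the second. ∎

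## 5 Proofs of the main theorems

### 5.1 Proofs of Theorems 2.5 and 2.6

*Theorem 2.5 and Theorem 2.6(1).* By Lemma 4.2 and Equation (3), every error in the sequence is a unit error. Lemma 3.1 shows that the error space $\mathcal E$ of the sequence satisfies $\mathcal E^\dagger\mathcal E=\mathcal S_N^t$. The same holds for $t$ deletions, so Fact 2.1 gives the equivalence. Theorem 2.5 is the case $\Lambda=\mathrm{Cl}_2$. ∎

*Theorem 2.6(2).* Each operator $|bb'\rangle\langle a|$ is a deletion followed by two insertions. Lemma 3.1 therefore gives $\mathcal K_N^\dagger\mathcal K_N\subset\mathcal S_N^3$. By Lemma 3.4, it suffices to show that $\mathcal K_N^\dagger\mathcal K_N\not\subset\mathcal S_N^2$ for $N\ge21$.

Choose $K\in\mathcal K\setminus\mathcal I_1$, and let $\Omega\ne0$ be its component orthogonal to $\mathcal I_1$. For the word $\mathbf w=(00001)^3\,0^{N-18}$, put
$$\Theta=\Omega^\dagger\otimes|\mathbf w\rangle\langle\mathbf w|\otimes\Omega .$$
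Errors at the first and last positions give
$$K^\dagger\otimes\mathbb I^{\otimes(N-3)}\otimes K\in\mathcal K_N^\dagger\mathcal K_N .$$
The inner product of this operator with $\Theta$ is $(\operatorname{Tr}\Omega^\dagger\Omega)^2\ne0$. We show that $\Theta$ is orthogonal to $\mathcal S_N^2$.

Suppose that $\operatorname{Tr}(\Theta^\dagger Z)\ne0$ for some $Z\in\mathcal W_\beta^\dagger\mathcal W_\alpha$, with $t=2$. The ones of $\mathbf w$ occupy inputs $7,12,17$ and outputs $6,11,16$. By Lemma 3.2, one of these inputs $i$ is wired to an output $j$ with $|j-i|\le2$. This output lies within $\mathbf w$ and must carry a one, so $j=i-1$. By (5), the pair $(\alpha_i-i,\beta_j-j)$ equals $(0,1)$ or $(1,2)$. We now use the monotonicity of the offsets.

In the first case, $\alpha_1=1$, $\alpha_2=2$ and $\beta_1\le2$. So output $1$ is wired to input $1$ or $2$. Then $Z$ is a sum of tensor products whose first factor lies in $\mathcal I_1^\dagger$.

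In the second case, $\beta_{N-1}=N+1$, $\beta_N=N+2$ and $\alpha_N\ge N+1$. So input $N$ is wired to output $N-1$ or $N$. Then $Z$ is a sum of tensor products whose last factor lies in $\mathcal I_1$.

Since $\Omega$ is orthogonal to $\mathcal I_1$, both cases give $\operatorname{Tr}(\Theta^\dagger Z)=0$, a contradiction. ∎

*Theorem 2.6(3).* The unitary group acts on maps $H\to H^{\otimes2}$ by $K\mapsto W^{\otimes2}KW^\dagger$. The multiplicity of the representation $H$ in this space is the dimension of the commutant of $\{W^{\otimes2}\}$, which is two. Hence $\mathcal I_1\cong H\oplus H$ is an entire isotypic component. The orthogonal projection $\pi$ onto it commutes with the action and maps every invariant subspace into itself.

Let $K_k$ be Kraus operators of $\Lambda$. By covariance, the action of each $W$ mixes them by a unitary matrix. So $\mathcal K$ is invariant, and $K_k'=\pi K_k$ lies in $\mathcal K\cap\mathcal I_1$. The $K_k'$ are mixed by the same unitary matrices. Therefore $\sum_kK_k'^\dagger K_k'$ commutes with every $W$ and equals $\lambda\mathbb I$. We have $\lambda\le1$ because $\pi$ does not increase norms.

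The quantity $F(\Lambda)$ is $q^{-2}$ times the sum of the squared moduli of the inner products of the $K_k$ with $|a\rangle\otimes\mathbb I$ and $\mathbb I\otimes|a\rangle$. These inner products are unchanged by $\pi$. Thus $\lambda>0$, and the operators $K_k'/\sqrt\lambda$ define a channel $\Lambda'$ with
$$F(\Lambda')=F(\Lambda)/\lambda>1+q^{-2}.$$
Its error space lies in $\mathcal K\cap\mathcal I_1$. A code that corrects $t$ $\Lambda$-errors therefore corrects $t$ $\Lambda'$-errors, and part 1 applies. ∎

### 5.2 Proof of Theorem 2.7

Put $\mathcal T_{N,t}=\mathcal A_{N,t}^\dagger\mathcal A_{N,t}$. Equations (1) and (4) give $\mathcal T_{N,t}\subset\mathcal S_N^t$. The following two lemmas decide when equality holds.

**Lemma 5.1.** *If $q=2$, then $\mathcal T_{N,t}=\mathcal S_N^t$ for all $N\ge1$ and $t\ge0$.*

*Proof.* We use induction on $N$, for all $t$ at once. The case $t=0$ is clear. For $N=1$ and $m=t+1\ge2$, we have
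$$R_m(\psi)^\dagger R_m(\psi)=m\,\mathbb I+m(m-1)|\psi\rangle\langle\psi| .$$
Summing over an orthonormal basis gives a positive multiple of $\mathbb I$. These operators therefore span all operators on $H$.

Let $N\ge2$. By (4), we must show $\mathcal W_\beta^\dagger\mathcal W_\alpha\subset\mathcal T_{N,t}$ for every pair $(\alpha,\beta)$.

Call the pair *separated* if $\max(\alpha_i,\beta_i)<\min(\alpha_{i+1},\beta_{i+1})$ for some $i<N$. In that case, cut after cell $\max(\alpha_i,\beta_i)=i+s$. The induction hypothesis gives
$$\mathcal W_\beta^\dagger\mathcal W_\alpha\subset\mathcal S_i^s\otimes\mathcal S_{N-i}^{t-s}=\mathcal T_{i,s}\otimes\mathcal T_{N-i,t-s}\subset\mathcal T_{N,t}.$$

If the pair is not separated, each $i<N$ satisfies $\alpha_i\ge\beta_{i+1}$ or $\beta_i\ge\alpha_{i+1}$. Consecutive indices cannot satisfy different alternatives, since this would give $\alpha_i\ge\alpha_{i+2}$ or $\beta_i\ge\beta_{i+2}$. Call the pair *positive* if the first alternative always holds, and *negative* if the second always holds. Taking adjoints exchanges these types. It remains to treat positive pairs, for which we use a second induction on
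$$h(\alpha,\beta)=\sum_{i=1}^{N-1}(\alpha_i-\beta_{i+1})\ge0 .$$

Fix a positive pair, and set $\alpha_0=0$ and $\beta_{N+1}=N+t+1$. Partition the cells into intervals in two ways:
$$A_i=(\alpha_{i-1},\alpha_i]\quad(i<N),\qquad A_N=(\alpha_{N-1},N+t],$$
$$B_1=[1,\beta_2),\qquad B_i=[\beta_i,\beta_{i+1})\quad(i>1).$$
Consider all pairs $(\alpha',\beta')$ with $\alpha_i'\in A_i$ and $\beta_i'\in B_i$ for every $i$. None is negative, because
$$\beta_1'<\beta_2\le\alpha_1<\alpha_2'.$$
Call such a pair *leading* if $\alpha_i'=\alpha_i$ for all $i<N$ and $\beta_i'=\beta_i$ for all $i>1$. A pair that is not leading is either separated, or positive with a smaller value of $h$. Its operators therefore lie in $\mathcal T_{N,t}$. This also covers the initial case $h=0$.

Apply Lemma 4.4 on $A_1,\dots,A_{N-1}$ and on $B_2,\dots,B_N$. Modulo $\mathcal T_{N,t}$, every element of $\mathcal W_\beta^\dagger\mathcal W_\alpha$ becomes a linear combination of operators $Y^\dagger X$, where
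$$X=\Big[\bigotimes_{i<N}\big(|\psi_i\rangle^{\otimes(|A_i|-1)}\otimes\mathbb I\big)\Big]\otimes X_N,\qquad Y=Y_1\otimes\Big[\bigotimes_{i>1}\big(\mathbb I\otimes|\phi_i\rangle^{\otimes(|B_i|-1)}\big)\Big].$$
Here the $\psi_i$ and $\phi_i$ are unit vectors, and $X_N\in\mathcal V_{|A_N|,k}$ and $Y_1\in\mathcal V_{|B_1|,l}$ for some $k,l$.

Positivity gives $A_N\subset B_N\setminus\{\beta_N\}$ and $B_1\subset A_1\setminus\{\alpha_1\}$. Hence $X_N$ and $Y_1$ enter $Y^\dagger X$ only through
$$\langle\phi_N|^{\otimes|A_N|}X_N\in\mathbb C\,\langle\phi_N|,\qquad Y_1^\dagger|\psi_1\rangle^{\otimes|B_1|}\in\mathbb C\,|\psi_1\rangle .$$
If we substitute $R_{|A_N|}(\phi_N)$ for $X_N$ and $R_{|B_1|}(\psi_1)$ for $Y_1$, the two scalars become $|A_N|$ and $|B_1|$, which are nonzero. The original operator is thus a multiple of the substituted one, and it suffices to treat the latter.

Set $\psi_N=\phi_N$ and $\phi_1=\psi_1$, and use (1) to expand
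$$\Big(\bigotimes_{i=1}^NR_{|B_i|}(\phi_i)\Big)^\dagger\Big(\bigotimes_{i=1}^NR_{|A_i|}(\psi_i)\Big)\in\mathcal T_{N,t}.$$
The terms belonging to leading pairs sum to the substituted operator $Y^\dagger X$. All other terms lie in $\mathcal T_{N,t}$. Hence $Y^\dagger X\in\mathcal T_{N,t}$, which completes both inductions. ∎

**Lemma 5.2.** *If $q\ge3$, $t\ge2$ and $N\ge2(t+1)^2+t$, then $\mathcal T_{N,t}\ne\mathcal S_N^t$.*

*Proof.* Define words of length $N$ by
$$\mathbf x=(2^{2t+1}1)^{t+1}\,2\cdots2,\qquad\mathbf y=0\,1\,2^{t-2}\,x_1\cdots x_{N-t},$$
where exponents denote repetition. The word $\mathbf y$ begins with $012$. Let $|\chi\rangle$ be the signed sum of the six basis vectors obtained by permuting these first three letters.

Deleting the last $t$ letters of $\mathbf x$ and inserting $012^{t-2}$ in front gives $\mathbf y$. Thus $\langle\chi|Z|\mathbf x\rangle=1$ for some $Z\in\mathcal S_N^t$. We show that this functional vanishes on $\mathcal T_{N,t}$.

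Suppose that $\langle\chi|Y^\dagger X|\mathbf x\rangle\ne0$ for $X=\bigotimes_iR_{m_i}(\psi_i)$ and $Y=\bigotimes_iR_{m_i'}(\phi_i)$ in $\mathcal A_{N,t}$. Expanding by (1), we find a term in some $\mathcal W_\beta^\dagger\mathcal W_\alpha$ with a nonzero matrix element from $\mathbf x$ to one of the six words.

The word $\mathbf x$ has $t+1$ ones, at multiples of $2t+2$. By Lemma 3.2, one of them, at input $i$, is wired to an output $j$ with $|j-i|\le t$. Then $j\ge t+2\ge4$, and output $j$ must carry a one. The only possibility is $j=i+t$. Equation (5) now forces $\beta_j=j$, and hence $\beta_4=4$. Since $\beta_4>m_1'+m_2'+m_3'$, we get $m_1'=m_2'=m_3'=1$. Therefore $Y|\chi\rangle$ is antisymmetric in its first three cells.

On the other hand, $X|\mathbf x\rangle$ is fixed by a transposition of two of these cells. If $m_1\ge2$, it is fixed by $\tau_{12}$. If $m_1=1$ and $m_2\ge2$, it is fixed by $\tau_{23}$. If $m_1=m_2=1$, it is fixed by $\tau_{12}$, because $x_1=x_2$. The two vectors are therefore orthogonal, a contradiction. ∎

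Lemmas 3.1 and 5.1, with Fact 2.1, prove Theorem 2.7(1). Lemma 5.2 and Lemma 3.4, applied with $\mathcal T=\mathcal T_{N,t}$ and $\mathcal T'=\mathcal S_N^t$, prove Theorem 2.7(2).

## 6 Conclusion

We have shown that duplications by optimal cloning can be exchanged one for one with deletions and insertions in exact quantum error correction. Constructions and bounds therefore transfer in both directions.

The four-qubit deletion code [14] corrects a duplication, and permutation-invariant codes of distance $t+1$ correct $t$ duplications, since they correct $t$ deletions [15]. Conversely, $\mathcal S_N^t$ contains every operator on $t$ qudits. A code of dimension at least two that corrects $t$ duplications thus has distance at least $t+1$, and the quantum Singleton bound [16] limits its dimension to $q^{N-2t}$. Classical codes over alphabets of size $q\ge3$, in contrast, correct arbitrarily many duplications at a positive rate.

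## References

[1] V. Bužek and M. Hillery, "Quantum copying: Beyond the no-cloning theorem," *Phys. Rev. A* 54, 1844 (1996).

[2] R. F. Werner, "Optimal cloning of pure states," *Phys. Rev. A* 58, 1827 (1998).

[3] C. Simon, G. Weihs and A. Zeilinger, "Optimal quantum cloning via stimulated emission," *Phys. Rev. Lett.* 84, 2993 (2000).

[4] T. Shibayama and Y. Ouyang, "The equivalence between correctability of deletions and insertions of separable states in quantum codes," arXiv:2105.07214.

[5] L. Bulled and Y. Ouyang, "The equivalence of quantum deletion and insertion errors on permutation-invariant codes," arXiv:2602.08780.

[6] K. Nakamura, K. Sato and T. Nozaki, "Insertion correcting capability for quantum deletion-correcting codes," arXiv:2602.20635.

[7] V. I. Levenshtein, "Binary codes capable of correcting deletions, insertions, and reversals," *Soviet Physics Doklady* 10, 707 (1966).

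[8] S. Jain, F. Farnoud, M. Schwartz and J. Bruck, "Duplication-correcting codes for data storage in the DNA of living organisms," *IEEE Trans. Inf. Theory* 63, 4996 (2017).

[9] A. Lenz, A. Wachter-Zeh and E. Yaakobi, "Duplication-correcting codes," arXiv:1712.09345.

[10] E. Knill and R. Laflamme, "Theory of quantum error-correcting codes," *Phys. Rev. A* 55, 900 (1997).

[11] R. Duan, S. Severini and A. Winter, "Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number," *IEEE Trans. Inf. Theory* 59, 1164 (2013).

[12] E. Knill, R. Laflamme and L. Viola, "Theory of quantum error correction for general noise," *Phys. Rev. Lett.* 84, 2525 (2000).

[13] N. J. Cerf, "Asymmetric quantum cloning in any dimension," *J. Mod. Opt.* 47, 187 (2000).

[14] M. Hagiwara and A. Nakayama, "A four-qubits code that is a quantum deletion error-correcting code with the optimal length," arXiv:2001.08405.

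[15] Y. Ouyang, "Permutation-invariant quantum coding for quantum deletion channels," arXiv:2102.02494.

[16] E. M. Rains, "Nonbinary quantum codes," *IEEE Trans. Inf. Theory* 45, 1827 (1999).
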